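# Safe Exploration with a Model of the Safe Boundary Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe exploration of an unknown function that increases with a *safety variable* (a dose), when the other inputs (a patient's covariates) are supplied by nature. Existing guarantees require a correct model of the whole function. We assume a kernel model only for the *safe boundary*, and let the dose–response curve change arbitrarily between patients within a smoothness class. For analytic curves, we give a randomised algorithm, SafeRoot, that with probability $1-\delta$ never overdoses and has regret $\tilde O(\sqrt{T\gamma_T}+\mathrm{poly}(\gamma_T))$, where $\gamma_T$ is the information gain of the boundary's kernel. For a linear boundary in $d$ dimensions, the leading term is minimax optimal up to logarithms. We then determine exactly when the boundary suffices: regret $\mathrm{poly}(d,\ln\frac1\delta)\,T^{1-\Omega(1)}$ is attainable if and only if the curves can be continued from the initially safe doses with Hölder stability. For a stationary dose kernel with a unimodal spectrum, this holds if and only if the kernel is analytic. For Matérn curves and $\delta=1/T$, safety forces linear regret for exponentially many rounds, although tolerating polynomially many overdoses removes this barrier.

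## 1 Introduction

Safe exploration algorithms such as SafeOpt (Sui et al., 2015) build confidence bounds for an unknown function $f$ and use them to certify actions. Losalka and Scarlett (2023) considered functions $f(s,x)$ that increase in one variable $s$. Their algorithm, M-SafeUCB, keeps $f$ below a threshold $h$, finds the safe region, and has regret $\tilde O(\gamma_T\sqrt T)$. As in earlier work, $f$ must have bounded norm in a known reproducing kernel Hilbert space (RKHS) over *all* inputs. They asked whether the dependence on $\gamma_T$ can be reduced to $\sqrt{\gamma_T}$, and which properties besides monotonicity are useful.

Under monotonicity, the safe region is described by one function, the largest safe value $s^*(x)$. This can be simple even when $f$ is too irregular to learn. We ask whether *a model of $s^*$ is enough for safe exploration*. The difficulty is that this model describes $f$ only on the boundary, while a safe algorithm must sample below it. In brief, the answer is as follows:

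- **(i)** If polynomially many unsafe actions are tolerated, a model of the boundary always suffices.
- **(ii)** If none are tolerated, it suffices precisely when $f(\cdot,x)$ can be stably extrapolated in $s$, as analytic functions can.
- **(iii)** In that case, the leading term of the regret is $\sqrt{T\gamma_T}$ up to logarithms, with no regularity of $f$ in $x$ away from the boundary.

**Applications:** In a personalised Phase I trial, $s$ is the dose, $x$ describes the patient, and $s^*(x)$ is the maximum tolerated dose. Each patient is treated once, so one cannot escalate gradually at a fixed $x$. A clinician may accept that $s^*$ is linear in some biomarkers without accepting any formula for the entire toxicity surface. Our assumptions allow each patient's curve to be a different, unknown mixture of logistic curves with bounded parameters. In robotics, $s$ may be a speed and $x$ a description of the terrain.

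**Related Work:** Safe exploration with contexts has been studied with Gaussian process (GP) models (Berkenkamp et al., 2021; Demirel et al., 2022), parametric toxicity models (Lee et al., 2020), and classes of bounded eluder dimension (Sridharan and Yoo, 2024). Losalka and Scarlett (2024) treat separate reward and safety functions under a minimum growth rate in $s$. All of these works model the whole safety function. Amani et al. (2021) expand the safe set using samples from a seed set. Losalka and Scarlett (2023, Appendix C.3) note that Matérn bump functions obstruct this approach, and our lower bounds start from that observation.

Liu et al. (2023) allow the error of a linear model to be proportional to the suboptimality gap, with a ratio of order at most $1/d$ and no safety constraint. In our setting the analogous ratio is a constant. Arya and Ong (2026) learn a decision boundary directly in an unconstrained two-armed bandit with one shared monotone link. Without contexts, our problem is a one-sided form of stochastic root finding (Robbins and Monro, 1951; Yu et al., 2025).

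We use several known ideas. Our update is an online Newton step (Hazan et al., 2007), whose use for confidence sets follows Zhang et al. (2016). We weight by uncertainty, similarly to He et al. (2022), and bound the bias by the confidence width itself, similarly to Liu et al. (2023). Randomised one-point estimates come from derivative-free optimisation (Polyak and Tsybakov, 1990; Flaxman et al., 2005). Lemma 1 is a standard duality from optimal recovery (Micchelli and Rivlin, 1977); see Demanet and Townsend (2019) for stable analytic extrapolation. Nearly orthogonal contexts appear in the misspecification lower bounds of Du et al. (2020) and Lattimore et al. (2020).

**Contributions:**

- We propose SafeRoot and prove safety, regret and boundary identification guarantees when only the boundary is modelled (Theorems 1 and 2).
- We prove a matching lower bound for the leading term, an exponential price of safety for non-analytic classes such as Matérn, and the necessity of randomisation (Theorem 3).
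- We characterise the classes of curves for which the problem is tractable (Theorem 4). For Matérn curves, we rule out even polynomial dependence on $1/\delta$ (Theorem 5).

## 2 Problem Statement

Let $f:[0,1]\times\mathcal D_{\mathcal X}\to\mathbb R$ be unknown. In round $t=1,\dots,T$, the algorithm sees a context $x_t$, selects a dose $s_t\in[0,1]$, and observes $y_t=f(s_t,x_t)+\epsilon_t$. The noise is $R$-sub-Gaussian given the past, $x_t$ and $s_t$.

Contexts are *oblivious* if they are fixed in advance; independent patients are covered by conditioning on their covariates. Contexts are *adaptive* if $x_t$ may depend on the past. We call $F_x(s)=f(s,x)-h$ the *curve* of $x$.

**Goal:** With probability at least $1-\delta$, we require $f(s_t,x_t)\le h$ in every round, together with small regret
$$R_T=\sum_{t=1}^T|h-f(s_t,x_t)|.$$
On safe runs, this is the regret of Losalka and Scarlett (2023).

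**Assumptions:** A *curve class* is a convex set $\mathcal C=-\mathcal C\subset C^2[0,1]$ that contains the lines $s\mapsto s-u$ for $u\in[0,1]$, and whose members satisfy $|\psi|,|\psi'|,|\psi''|\le L$. In particular, $L\ge1$.

The algorithm knows $\mathcal C$, a kernel $k$ on $\mathcal D_{\mathcal X}$ with $k(x,x)\le1$, and constants $R$, $B$, $s_0\in(0,1)$ and $\ell\in(0,\frac14]$ such that:

1. Each $F_x$ is non-decreasing and has a root $s^*(x)\in[s_0,1]$. Thus, the *seed interval* $[0,s_0]$ is always safe.
2. Each curve crosses zero transversally: $|F_x(s)|\ge\ell\,|s-s^*(x)|$.
3. Each $F_x$ belongs to $\mathcal C$.
4. The boundary satisfies $\|s^*\|_k\le B$.

Our results depend on $\mathcal C$ through its *modulus of continuation*,
$$\omega(\eta)=\sup\Big\{\max_{[0,1]}|\psi|\;:\;\psi\in\mathcal C,\ \max_{[0,s_0]}|\psi|\le\eta\Big\}.$$
We call $\mathcal C$ *Hölder stable* if there are $C>0$ and $\alpha\in(0,1]$ with $\omega(\eta)\le C\eta^\alpha$ for all $\eta\in(0,1]$. This holds whenever the curves extend holomorphically, with a common bound, to a fixed complex neighbourhood of $[0,1]$ (Appendix A.6). Logistic mixtures with bounded slope parameters have such extensions.

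Kernels on the dose axis give further examples. Let $S>0$ be an even spectral density that is non-increasing on $[0,\infty)$, with $\int(1+\zeta^4)S(\zeta)\,d\zeta<\infty$. Its RKHS consists of the real functions $\psi(s)=\int e^{i\zeta s}g(\zeta)\,d\zeta$ with $\|\psi\|_S^2=\int|g|^2/S<\infty$. For fixed $B_0\ge1$,
$$\mathcal C(S)=\{c_0+c_1s+\psi(s)\;:\;|c_0|,\,|c_1|,\,\|\psi\|_S\le B_0\}$$
is a curve class. This covers the squared exponential (SE) kernel and the Matérn kernels with $\nu>2$.

**Difference to Existing Settings:** Nothing links the curves of different contexts except their roots. For example, $F_x(s)=a(x)(s-s^*(x))$ is allowed for an *arbitrary* function $a:\mathcal D_{\mathcal X}\to[\ell,1]$. Hence $f$ cannot be learned at new contexts, and bounds based on its information gain or eluder dimension are vacuous.

The assumptions are not nested with those of Losalka and Scarlett (2023). They need no growth condition, no seed beyond $s=0$, and no root for each $x$.

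## 3 Proposed Algorithm

**Gaussian Process Model:** We place the prior $GP(0,k)$ on $s^*$ rather than on $f$. Suppose that the current posterior has mean $\mu$, covariance $\tilde k$ and standard deviation $\sigma$. To *update at $x$ with $(G,\lambda)$* is to condition on the pseudo-observation $\mu(x)-G$ with noise variance $\lambda$:
$$\mu\leftarrow\mu-\frac{\tilde k(\cdot,x)\,G}{\lambda+\sigma^2(x)},\qquad \tilde k\leftarrow\tilde k-\frac{\tilde k(\cdot,x)\tilde k(x,\cdot)}{\lambda+\sigma^2(x)}.$$

**Proposed Algorithm:** Ideally we would take $G=F_x(\mu(x))/\ell$, which by monotonicity is a positive multiple of the error $\mu(x)-s^*(x)$. However, the dose $\mu(x)$ may be unsafe. SafeRoot gives a random *safe* dose instead, and reweights the response so that its mean approximates the ideal value.

The algorithm keeps two posteriors. The *coarse* one, $(\bar\mu_t,\bar\sigma_t)$, extrapolates from the seed interval. The *fine* one, $(\mu_t,\sigma_t)$, extrapolates linearly from just below the boundary.

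Let $\gamma_T=\max\{1,\sup\frac12\ln\det(I+K)\}$, where $K$ ranges over the kernel matrices of $T$ contexts, and abbreviate it to $\gamma$. Set
$$\kappa=\frac L\ell,\qquad v=\frac{\sqrt{L^2+R^2}}{\ell},\qquad \Lambda=\ln\frac{6T}{\delta},\qquad \bar\beta^2=2B^2+6\gamma\Lambda,$$
$$w=\min\Big\{\frac{s_0}2,\frac1{140\kappa\sqrt\gamma}\Big\},\qquad b=\frac{\ell w}{\sqrt{40\gamma}}.$$
Take $\beta=2B+2\sqrt\Lambda$ for oblivious contexts and $\beta=\bar\beta$ for adaptive ones. Choose $\eta$ with
$$0<\eta\le b,\qquad\omega(\eta)\le b/2.\tag{1}$$
For each $u\in[0,1]$, Lemma 1 below supplies a distribution $\pi_u$ on $[0,s_0]$ and a weight function $\chi_u$. We write $[z]$ for the point of $[s_0,1]$ nearest to $z$.

> **Algorithm 1 (SafeRoot).** Start both posteriors at $GP(0,k)$. In round $t$, observe $x_t$ and perform one of the following steps, leaving the other posterior unchanged.
>
> **Seed round**, if $\bar\beta\bar\sigma_{t-1}(x_t)>w$:
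> 1. Set $u=[\bar\mu_{t-1}(x_t)]$, draw $s_t\sim\pi_u$, and observe $y_t$.
> 2. Update the coarse posterior at $x_t$ with
> $$G_t=\chi_u(s_t)\frac{y_t-h}{\ell}+\bar\mu_{t-1}(x_t)-u,\qquad\lambda_t=\bar\lambda:=\frac{8v^2b^2}{\eta^2}.$$
>
> **Boundary round**, otherwise:
> 1. Set $W_t=\beta\sigma_{t-1}(x_t)$ and $w_t=\min\{w,W_t\}$.
> 2. Set $m_t=[\mu_{t-1}(x_t)]$ if $W_t\le w$, and $m_t=[\bar\mu_{t-1}(x_t)]$ otherwise.
> 3. Set $\tau_t=(\mu_{t-1}(x_t)-m_t+w_t)/w_t$.
> 4. With a fair coin, choose $(s_t,\chi_t)$ to be $(m_t-w_t,\ 2+2\tau_t)$ or $(m_t-2w_t,\ -2\tau_t)$. Observe $y_t$.
> 5. Update the fine posterior at $x_t$ with
> $$G_t=\chi_t\frac{y_t-h}{\ell},\qquad\lambda_t=\frac{512v^2W_t^2}{w_t^2}.$$

All doses lie in $[0,1]$ because $2w\le s_0$. Also $W_t>0$, since $s^*(x)>0$ forces $k(x,x)>0$. The pairs $(\pi_u,\chi_u)$ solve a one-dimensional problem before the first round. Each round then costs one GP update, with no acquisition function to optimise.

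**Note on Additional Action Variables:** Adaptive contexts may include coordinates chosen by another algorithm, such as the dose of a second drug. SafeRoot then acts as a safety layer for that algorithm.

## 4 Theoretical Results

All proofs are in Appendix A. Asymptotic notation treats $\mathcal C$, $s_0$, $\ell$ and $R$ as fixed.

**Lemma 1.** *Suppose that (1) holds. For each $u\in[0,1]$, there are a distribution $\pi_u$ on $[0,s_0]$ and a function $\chi_u$ with $|\chi_u|\le b/\eta$, both piecewise constant in $u$, such that*
$$\big|\mathbb E_{s\sim\pi_u}[\chi_u(s)\psi(s)]-\psi(u)\big|\le b\qquad\text{for all }\psi\in\mathcal C.$$

**Theorem 1.** *Suppose that Assumptions 1–4 and (1) hold, and let $T_0=(L^2+R^2)\bar\beta^2/\eta^2$. SafeRoot uses at most $T_0$ seed rounds. With probability at least $1-\delta$, all of its doses are safe and*
$$R_T\le136\,Lv\beta\sqrt{T\gamma_T}+LT_0.$$
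*In particular, if $\mathcal C$ is Hölder stable with exponent $\alpha$ and the contexts are oblivious, one can take $\eta=\Theta(\gamma_T^{-1/\alpha})$ and obtain*
$$R_T=O\Big((B+\sqrt\Lambda)\sqrt{T\gamma_T}+(B^2+\gamma_T\Lambda)\,\gamma_T^{2/\alpha}\Big).$$

If $k$ is linear or SE, the second term is polylogarithmic in $T$. If $k$ is Matérn-$\nu$ on $[0,1]^d$, then $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021), and the first term dominates when $\nu>2d/\alpha$.

Condition (1) is needed only to keep the seed rounds safe.

**Corollary 1.** *For any curve class, run SafeRoot with $\eta=b$, taking $s_t=u$ and $\chi_u=1$ in seed rounds. With probability at least $1-\delta$, the first regret bound of Theorem 1 holds and at most $T_0=O((B^2+\gamma_T\Lambda)\gamma_T^2)$ doses are unsafe.*

When the algorithm chooses $x_t$, it also recovers the whole boundary.

**Theorem 2.** *Suppose in addition to the hypotheses of Theorem 1 that $\mathcal D_{\mathcal X}$ is finite. Use $\Lambda=\ln(6T|\mathcal D_{\mathcal X}|/\delta)$ and $\beta=2B+2\sqrt\Lambda$. Let $x_t$ maximise $\bar\sigma_{t-1}$ if this gives a seed round, and maximise $\sigma_{t-1}$ otherwise, breaking ties in a fixed order. Define*
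$$\hat s=\max\{s_0,\ \bar\mu_T-\bar\beta\bar\sigma_T,\ \mu_T-\beta\sigma_T\}.$$
*If $T\ge2T_0$, then with probability at least $1-\delta$, the conclusions of Theorem 1 hold and*
$$0\le h-f(\hat s(x),x)\le128\,Lv\beta\sqrt{\gamma_T/T}\qquad\text{for all }x.$$

For the converse results, we consider linear boundaries. Contexts lie in the unit ball of $\mathbb R^d$ and $k(x,x')=(1+\langle x,x'\rangle)/2$, so that $\gamma_T=O(d\ln 2T)$. The noise is $\mathcal N(0,R^2)$ with $R>0$.

Let $R^*(T,d,B,\delta)$ be the infimum of those $r$ for which some algorithm, with probability at least $1-\delta$, is safe and has $R_T\le r$. This must hold for every oblivious sequence and every $f$ satisfying Assumptions 1–4 with $\mathcal D_{\mathcal X}=\{x_1,\dots,x_T\}$.

**Theorem 3.** *Let $\mathcal C$ be any curve class, $B\ge2$ and $\delta\le1/10$.*

*(i) If $T\ge d$, then $R^*=\Omega(\sqrt{dT})$.*

*(ii) For any $b>0$ and $\eta\ge0$ with $2\eta\le b<\omega(\eta)$,*
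$$R^*\ge\frac b{4L}\left\lfloor\min\Big\{T,\ \frac1{10\delta},\ \exp\Big(\frac{b^2d}{1728L^2}\Big),\ \frac{R^2}{\eta^2\ln(1/\delta)}\Big\}\right\rfloor,$$
*where the last entry is infinite if $\eta=0$.*

*(iii) In the noiseless problem, any deterministic algorithm that is safe whenever all curves are straight lines has regret $\Omega(\min\{T,e^{d/432}\})$ on one such instance.*

Matérn classes contain bumps that vanish on the seed interval, so $\omega(0)>0$. With $\delta=1/T$, part (ii) then gives linear regret up to a horizon of $e^{\Omega(d)}$. By Corollary 1, permitting $\tilde O(d^3)$ overdoses reduces the regret to $\tilde O(\sqrt{dT}+d^3)$. The exponential cost is therefore due to safety alone.

The upper and lower bounds involve the same modulus $\omega$, which yields a characterisation.

**Theorem 4.** *For any curve class $\mathcal C$, the following are equivalent. The bounds are required for all $T,d\ge1$ and $\delta\le1/10$.*

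*(a) For some $C,p,q>0$, $\ R^*(T,d,2,\delta)\le C\,(d\ln\frac1\delta)^p\,T^{1-q}$.*

*(b) $\mathcal C$ is Hölder stable.*

*(c) For some $C,p>0$, $\ R^*(T,d,2,\delta)\le C\sqrt{dT}\ln\frac T\delta+C\,(d\ln\frac T\delta)^p$.*

*For $\mathcal C=\mathcal C(S)$, these hold if and only if $S$ decays exponentially, that is, if and only if the dose kernel is analytic.*

Theorem 3(ii) leaves open whether an algorithm could succeed by gambling on a few patients, at a cost polynomial in $1/\delta$. For Matérn curves, it cannot.

**Theorem 5.** *Let $\mathcal C$ be a Matérn class. For every integer $K\ge1$ and all sufficiently large integers $M$,*
$$R^*(M^K,\ M^2,\ M,\ M^{-3})\ge\frac{1-s_0}4\,M^K.$$
*Hence no bound of the form $\mathrm{poly}(d,B,1/\delta)\,T^{1-q}$ with $q>0$ is possible.*

**Dependence on $\gamma_T$ and $T$:** Under adaptive sampling, GP confidence intervals can need an extra factor of $\sqrt{\gamma_T}$ (Lattimore, 2023; Hu and Simchi-Levi, 2026). Batching avoids this factor, but Losalka and Scarlett (2023) point out that it conflicts with safe expansion.

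SafeRoot adapts its dose in every round, but the dose is not an input of its GP. With oblivious contexts, the error of the fine posterior therefore follows a linear recursion with deterministic coefficients, and fixed-design concentration applies. With adaptive contexts, Theorem 1 gives a leading term of $\tilde O(\gamma_T\sqrt T)$.

## 5 Conclusion

With a monotone safety variable, a model of the safe boundary can replace a model of the whole function exactly when the response can be stably continued along that variable. In that case, the leading regret term for linear boundaries is optimal up to logarithms.

We have not optimised the constants or the exponent of the additive term, and we report no experiments. Our intractability results use worst-case contexts and vanishing $\delta$. Characterisations for fixed $\delta$ or for well-behaved populations remain open.

# Appendix

## A Proofs

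### A.1 Proof of Lemma 1 (Extrapolation)

Let $E$ be the linear span of $\mathcal C$, normed by the Minkowski functional $\|\cdot\|_{\mathcal C}$. By (1) and homogeneity,
$$|\psi(u)|\le\frac b2\max\Big\{\|\psi\|_{\mathcal C},\ \frac1\eta\max_{[0,s_0]}|\psi|\Big\}\qquad(\psi\in E).$$
The Hahn–Banach theorem extends the functional $(\psi,\psi|_{[0,s_0]})\mapsto\psi(u)$ to $E\times C[0,s_0]$ with the same bound.

On the first factor, the extension is at most $b/2$ in absolute value on $\mathcal C$. On the second, it is integration against a signed measure of total variation at most $b/(2\eta)$. Write this measure as $\chi_u\,d\pi_u$, with $\pi_u$ a probability measure and $|\chi_u|$ constant. This gives the claim with error $b/2$.

Finally, replace $u$ by the nearest point of a grid of spacing $b/(2L)$. This adds at most $b/2$ to the error. ∎

### A.2 Confidence Bounds for Pseudo-Observations

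Let $\mathcal F_{t-1}$ be generated by the first $t-1$ rounds and $x_t$. Consider either posterior, denoted here by $(\mu_t,\sigma_t)$, and let $e_t=\mu_t-s^*$. Sums in this subsection run over the rounds in which this posterior is updated.

**Lemma 2.** *Suppose that every update has $\lambda_t\ge4\kappa$. Then*
$$\sum_t\sigma_{t-1}^2(x_t)/\lambda_t\le4\gamma.\tag{2}$$
*Suppose further that*
$$G_t=a_t\,e_{t-1}(x_t)+r_t+\xi_t,\qquad a_t\in[1,\kappa].$$
*Here $\lambda_t$, $a_t$, $r_t$ and the decision to update are $\mathcal F_{t-1}$-measurable, and $\xi_t$ is conditionally centred and sub-Gaussian with variance proxy $\lambda_t/8$. Let $\Sigma_t=\sum_{i\le t}r_i^2/\lambda_i$.*

*(i) With probability at least $1-3Te^{-\Lambda}$, for all $t\le T$ and all $x$,*
$$|e_t(x)|\le\sigma_t(x)\sqrt{B^2+3\gamma\Lambda+5\Sigma_t}.$$

*(ii) If the update times and all $x_t,\lambda_t,a_t$ are deterministic, then for each fixed $t$ and $x$, with probability at least $1-2e^{-\Lambda}$,*
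$$|e_t(x)|\le\sigma_t(x)\Big(B+\sqrt\Lambda+\sqrt{5\Sigma_t/2}\Big).$$

*Proof.* Let $\phi_t=k(x_t,\cdot)$ and $V_t=I+\sum_{i\le t}\lambda_i^{-1}\phi_i\otimes\phi_i$. In feature space, the GP formulas read
$$\sigma_t(x)=\|k(x,\cdot)\|_{V_t^{-1}},\qquad e_t=e_{t-1}-\lambda_t^{-1}G_tV_t^{-1}\phi_t.\tag{3}$$
In particular, $|e_t(x)|\le\sigma_t(x)\|e_t\|_{V_t}$.

Put $z_t=\sigma_{t-1}^2(x_t)/\lambda_t\le1/(4\kappa)$ and $p_t=z_t/(1+z_t)$. Since all $\lambda_t\ge1$, we have $\sum\ln(1+z_t)=\ln\det V_T\le2\gamma$. The inequalities $z_t\le2\ln(1+z_t)$ and $p_t\le\ln(1+z_t)$ give (2) and $\sum p_t\le2\gamma$.

Write $\Delta_t=e_{t-1}(x_t)$ and $D_t=r_t+\xi_t$. Expanding (3) gives
$$\begin{aligned}\lambda_t\big(\|e_t\|_{V_t}^2-\|e_{t-1}\|_{V_{t-1}}^2\big)&=\Delta_t^2-2G_t\Delta_t+p_tG_t^2\\&\le(1-2a_t+2p_ta_t^2)\Delta_t^2-2D_t\Delta_t+2p_tD_t^2\\&\le-\tfrac12\Delta_t^2-2D_t\Delta_t+2p_tD_t^2,\end{aligned}\tag{4}$$
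where the last step uses $p_ta_t\le1/4$ and $a_t\ge1$.

*(i)* We have $-2r_t\Delta_t\le\Delta_t^2/4+4r_t^2$ and $2p_tD_t^2\le r_t^2+4p_t\xi_t^2$. Hence the right side of (4) is at most
$$\big(-2\xi_t\Delta_t-\Delta_t^2/4\big)+5r_t^2+4p_t\xi_t^2.$$
The process $\exp\big(\sum_{i\le t}(-2\xi_i\Delta_i-\Delta_i^2/4)/\lambda_i\big)$ is a supermartingale. By Ville's inequality, its exponent stays below $\Lambda$ except with probability $e^{-\Lambda}$. Moreover, $\xi_t^2\le\Lambda\lambda_t/4$ for all $t$, except with probability $2Te^{-\Lambda}$. Dividing by $\lambda_t$ and summing yields
$$\|e_t\|_{V_t}^2\le B^2+\Lambda+5\Sigma_t+2\gamma\Lambda,$$
which proves (i) because $\gamma\ge1$.

*(ii)* Now (3) is a linear recursion with deterministic coefficients and inputs $D_i$. Therefore
$$e_t(x)=c_0+\sum_{i\le t}c_iD_i,$$
where the $c_i$ are deterministic and $c_0$ is the contribution of $e_0$.

Inequality (4) holds for this recursion with *any* initial value and *any* real inputs, and its right side is at most $\frac52D_t^2$. Taking zero inputs shows that $|c_0|\le B\sigma_t(x)$. Taking a zero initial value shows that
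$$\Big(\sum c_iD_i\Big)^2\le\tfrac52\sigma_t^2(x)\sum D_i^2/\lambda_i\qquad\text{for all real }(D_i).$$
The choice $D_i=\lambda_ic_i$ gives $\sum\lambda_ic_i^2\le\frac52\sigma_t^2(x)$.

By Cauchy–Schwarz, $|\sum c_ir_i|\le\sigma_t(x)\sqrt{5\Sigma_t/2}$. The martingale sum $\sum c_i\xi_i$ has variance proxy at most $\frac5{16}\sigma_t^2(x)$. Its absolute value therefore exceeds $\sqrt\Lambda\,\sigma_t(x)$ with probability at most $2e^{-\Lambda}$. ∎

### A.3 Proof of Theorem 1 (Safety and Regret)

We use the following fact twice. Suppose that a weight $\chi(s_t)$ is bounded in absolute value by an $\mathcal F_{t-1}$-measurable $A$. Then $\chi(s_t)(y_t-h)/\ell$, centred given $\mathcal F_{t-1}$, has variance proxy $A^2v^2$. To see this, first condition on $s_t$ to handle $\epsilon_t$, and then apply Hoeffding's lemma using $|F_{x_t}|\le L$.

Since $v\ge\kappa\ge1$, all updates have $\lambda_t\ge4\kappa$. Within a round, we write $F=F_{x_t}$ and $s^*=s^*(x_t)$.

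**Seed rounds.** Each seed round contributes more than $w^2/(\bar\beta^2\bar\lambda)$ to (2). Their number $n$ therefore satisfies
$$n\le\frac{4\gamma\bar\lambda\bar\beta^2}{w^2}=\frac{4v^2\ell^2\bar\beta^2}{5\eta^2}\le T_0.$$
By Lemma 1,
$$\mathbb E[G_t\mid\mathcal F_{t-1}]=F(u)/\ell+(\bar\mu_{t-1}(x_t)-u)+r_t,\qquad|r_t|\le b/\ell.$$
Assumptions 1–3 give $F(u)/\ell=a'(u-s^*)$ for some $a'\in[1,\kappa]$. Since $s^*\in[s_0,1]$, the numbers $u-s^*$ and $\bar\mu_{t-1}(x_t)-u$ do not have opposite signs. Hence the first two terms sum to $a_t(\bar\mu_{t-1}(x_t)-s^*)$ with $a_t\in[1,\kappa]$.

The noise has variance proxy $v^2b^2/\eta^2=\bar\lambda/8$, and
$$\Sigma_T\le\frac{nb^2}{\ell^2\bar\lambda}\le\frac{4\gamma\bar\beta^2b^2}{\ell^2w^2}=\frac{\bar\beta^2}{10}.$$
Lemma 2(i) now shows that, with probability at least $1-\delta/2$,
$$|\bar\mu_t(x)-s^*(x)|\le\bar\beta\bar\sigma_t(x)\qquad\text{for all }t,x.\tag{5}$$

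**Boundary rounds.** Call a boundary round *valid* if $|\bar\mu_{t-1}(x_t)-s^*|\le w$ and $|\mu_{t-1}(x_t)-s^*|\le W_t$. This event is $\mathcal F_{t-1}$-measurable.

In a valid round, $|m_t-s^*|\le w_t$. The two possible doses $s'=m_t-w_t$ and $s''=m_t-2w_t$ then satisfy
$$0\le s^*-s'\le2w_t,\qquad0\le s^*-s''\le3w_t.\tag{6}$$
It follows that $|\tau_t|\le3W_t/w_t$ and $|1+\tau_t|\le4W_t/w_t$. Thus $|\chi_t|\le8W_t/w_t$, and the noise has variance proxy $\lambda_t/8$.

Let $a_t=F'(s^*)/\ell\in[1,\kappa]$. By construction,
$$\mathbb E[G_t\mid\mathcal F_{t-1}]=\frac{(1+\tau_t)F(s')-\tau_tF(s'')}\ell,\qquad(1+\tau_t)s'-\tau_ts''=\mu_{t-1}(x_t).$$
Taylor expansion of $F$ at $s^*$, together with (6), shows that this mean equals $a_te_{t-1}(x_t)+r_t$, where
$$|r_t|\le\frac\kappa2\Big(\frac{4W_t}{w_t}\cdot4w_t^2+\frac{3W_t}{w_t}\cdot9w_t^2\Big)\le22\kappa wW_t.$$

For the analysis, modify the run by setting $G_t=a_te_{t-1}(x_t)$ in every invalid boundary round. If the modified run has no invalid round, then it coincides with the true run. The modified run always satisfies the hypotheses of Lemma 2, and by (2),
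$$\Sigma_T\le(22\kappa w\beta)^2\cdot4\gamma\le\beta^2/10.$$

For adaptive contexts, $\beta=\bar\beta$. Lemma 2(i) gives $|e_{t-1}(x_t)|\le W_t$ for all $t$, with probability at least $1-\delta/2$.

For oblivious contexts, posterior variances do not depend on the values $G_t$. By induction, the type of each round and all $W_t,w_t,\lambda_t$ are deterministic. So is $a_t$, which depends only on $f$ and $x_t$. Apply Lemma 2(ii) to the $T$ pairs $(t-1,x_t)$. With probability at least $1-\delta/3$,
$$|e_{t-1}(x_t)|\le\sigma_{t-1}(x_t)\big(B+\sqrt\Lambda+\beta/2\big)=W_t\qquad\text{for all }t.$$

In either case, combining with (5) shows that all boundary rounds are valid with probability at least $1-\delta$.

**Safety and regret.** Seed rounds are safe by Assumption 1, and each has regret at most $L$. By (6), valid boundary rounds are safe, and each has regret at most $3Lw_t$. The definition of $\lambda_t$ and (2) give
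$$\sum_{\text{boundary rounds}}w_t^2=512v^2\beta^2\sum_{\text{boundary rounds}}\frac{\sigma_{t-1}^2(x_t)}{\lambda_t}\le2048\,v^2\beta^2\gamma.\tag{7}$$
Cauchy–Schwarz and $3\sqrt{2048}<136$ give the first regret bound. The second follows because $b=\Theta(1/\gamma)$. ∎

For Corollary 1, the point mass at $u$ with weight $1=b/\eta$ satisfies the inequality of Lemma 1. The same proof applies, except that seed rounds may be unsafe. ∎

### A.4 Proof of Theorem 2 (Identification of the Boundary)

The selected contexts depend only on posterior variances, so they are deterministic. Repeat the proof above, applying Lemma 2(ii) to all pairs $(t,x)$. With probability at least $1-\delta$, both confidence bands then hold everywhere, and in particular $\hat s\le s^*$.

There are at least $T/2$ boundary rounds. By (7), one of them has $w_t\le64v\beta\sqrt{\gamma/T}$. In that round, the selection rule ensures that $\bar\beta\bar\sigma_{t-1}\le w$ and $\beta\sigma_{t-1}\le W_t$ everywhere. Variances never increase, so
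$$s^*-\hat s\le2\min\{\bar\beta\bar\sigma_T,\ \beta\sigma_T\}\le2w_t.$$
The claim follows because the curves are $L$-Lipschitz. ∎

### A.5 Proof of Theorem 3 (Lower Bounds)

**Lemma 3.** *If $\rho\in(0,1)$ and $N\le e^{\rho^2d/108}$, then $\mathbb R^d$ contains $N$ unit vectors whose pairwise inner products lie in $[0,\rho]$.*

*Proof.* Assume $N\ge2$. Let $q=\lceil2/\rho\rceil\le3/\rho$. Then $d\ge q$, so $m=\lfloor d/q\rfloor\ge d/(2q)$. Draw $N$ uniform words of length $m$ over $q$ letters, encode each letter by its indicator vector, and normalise.

An inner product is then the fraction of positions at which two words agree. By Chernoff's bound, it exceeds $2/q\le\rho$ with probability at most $e^{-m/(3q)}\le e^{-\rho^2d/54}\le N^{-2}$. A union bound over pairs completes the proof. ∎

**Lemma 4.** *Let $\psi\in\mathcal C$ satisfy $\psi(u)\ge b>0$, and let $0\le z\le\min\{u,b/(4L)\}$. For some $c\in[0,\frac14]$, the curve $(s-u)/2+c\psi(s)$ belongs to $\mathcal C$, has slope at least $\frac14$, and vanishes at $u-z$.*

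*Proof.* We have $\psi(u-z)\ge b/2$. Take $c=z/(2\psi(u-z))\le1/(4L)$, which gives the root and the slope bound. The curve is a convex combination of $s-u$, $\psi$ and $0$. ∎

The *base instance at $u$* has $F_x(s)=(s-u)/2$ for every $x$, and we denote its law by $P_0$. An affine boundary $\theta_0+\langle\theta,x\rangle$ has norm at most $\sqrt{2(\theta_0^2+\|\theta\|^2)}$. This is at most $2$ for every instance in this subsection.

**Part (i).** Present each standard basis vector $n=\lfloor T/d\rfloor$ times, and fill the remaining rounds with the zero vector. Use the base instance at $1$, and let $\Delta=\min\{R/(2\sqrt n),\,1-s_0\}$. Alternative $j$ has boundary $s^*(x)=1-\Delta x^{(j)}$ and curves $(s-s^*(x))/2$.

Its Kullback–Leibler divergence from $P_0$ is $n\Delta^2/(8R^2)\le1/32$. By safety and Pinsker's inequality, the $j$-th basis vector receives a dose above $1-\Delta$ with $P_0$-probability at most $\delta+1/8<1/4$.

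By Markov's inequality, with probability at least $1/2$, at least half of the basis vectors never receive such a dose. On this event, $R_T\ge dn\Delta/4=\Omega(\sqrt{dT})$.

**Part (ii).** Choose $\psi\in\mathcal C$ and $u$ with $\psi(u)\ge b$ and $|\psi|\le\eta$ on $[0,s_0]$. Then $u-s_0\ge b/(2L)$. Let $N$ be the integer part in the statement, and assume $N\ge1$. Take $x_1,\dots,x_N$ from Lemma 3 with $\rho=b/(4L)$, and repeat $x_1$ afterwards. Use the base instance at $u$.

Alternative $j$, with law $P_j$, has boundary
$$s^*(x)=u-(u-s_0)\langle x_j,x\rangle.\tag{8}$$
Context $x_j$ has the curve $(s-s_0)/2$. Every other root lies in $[u-\rho,u]$, so Lemma 4 supplies a curve with that root that is within $\eta$ of the base curve on $[0,s_0]$.

Let $E_j$ be the event that the first dose above $s_0$ occurs in round $j$. Safety gives $P_j(E_j)\le\delta$.

Capping the first $j-1$ doses at $s_0$ does not change the probability that the algorithm first proposes a dose above $s_0$ in round $j$. Let $Z$ be the likelihood ratio $dP_0/dP_j$ of those $j-1$ capped rounds, and let $p=\ln(1/\delta)>1$. The Gaussian means differ by at most $\eta$ in each of these rounds, so
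$$\mathbb E_j[Z^p]\le\exp\Big(\frac{p(p-1)N\eta^2}{2R^2}\Big)\le e^{p/2}.$$
Hölder's inequality gives $P_0(E_j)\le e^{1/2}\delta^{1-1/p}=e^{3/2}\delta$. Hence $\sum_{j\le N}P_0(E_j)<1/2$.

With probability above $1/2$, the first $N$ doses are therefore at most $s_0$. On this event, $R_T\ge N(u-s_0)/2\ge Nb/(4L)$.

**Part (iii).** Use the same construction of contexts with $\rho=1/2$ and $N=\lfloor\min\{T,e^{d/432}\}\rfloor$, and take the base instance at $u=1$. Suppose that the first dose above $s_0$ occurs in round $j\le N$, and consider the boundary (8).

For $i<j$, give $x_i$ the line through $(s_i,(s_i-1)/2)$ and $(s^*(x_i),0)$. Its slope lies in $[\frac12,1]$, because $0\le1-s^*(x_i)\le(1-s_i)/2$. Give all other contexts lines of slope $\frac12$ through their roots.

The first $j-1$ observations are unchanged, so the algorithm overdoses in round $j$ on this instance. This is a contradiction. Hence $R_T\ge N(1-s_0)/2$ on the base instance. ∎

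### A.6 Proof of Theorem 4 (Characterisation)

Theorem 1 gives (b)⇒(c), and (c)⇒(a) holds with $q=1/4$.

Suppose that (a) holds and (b) fails. Fix an integer $n>\max\{1,(3p+1)/q\}$. Since $\omega\le L$, there are arbitrarily small $\eta>0$ with $\omega(\eta)>\eta^{1/n}$. Apply Theorem 3(ii) with
$$b=\eta^{1/n},\qquad T=\lceil1/\eta\rceil,\qquad\delta=1/(10T),\qquad d=\lceil b^{-3}\rceil.$$
For small $\eta$, we have $b\ge2\eta$ and the minimum in that theorem equals $T$. Then (a) gives $b/(4L)\le C(d\ln10T)^pT^{-q}$, so
$$\eta^{1/n}=O\big(\eta^{\,q-3p/n}\ln^p(1/\eta)\big).$$
This contradicts the choice of $n$, proving (a)⇒(b).

**Analytic classes.** We use the following form of the two-constants theorem (Ransford, 1995, Section 4.3). For any bounded domain $U\subset\mathbb C$ containing $[0,1]$, there is $\alpha\in(0,1)$, depending only on $U$ and $s_0$, such that every bounded holomorphic $\psi$ on $U$ satisfies
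$$\max_{[0,1]}|\psi|\le\Big(\sup_U|\psi|\Big)^{1-\alpha}\Big(\max_{[0,s_0]}|\psi|\Big)^{\alpha}.$$
Thus, every class with uniformly bounded holomorphic extensions to $U$ is Hölder stable.

If $S(\zeta)=O(e^{-c|\zeta|})$ as $|\zeta|\to\infty$, then Cauchy–Schwarz gives
$$|\psi(z)|^2\le\|\psi\|_S^2\int e^{c|\zeta|/2}S(\zeta)\,d\zeta\qquad\text{for }|\operatorname{Im}z|<c/4.$$
Hence $\mathcal C(S)$ is Hölder stable.

**Non-analytic kernels.** Suppose that $S$ does not decay exponentially, and fix $\varepsilon>0$. By monotonicity, $S(m)\ge e^{-2\varepsilon m}$ for infinitely many integers $m$. For these $m$, let
$$\psi_m(s)=e^{-\varepsilon m}\Big(\frac{\sin(s-1)}{s-1}\Big)^m=e^{-\varepsilon m}\int e^{i\zeta(s-1)}g_m(\zeta)\,d\zeta.$$
Here $g_m\le1/2$ is the density of a sum of $m$ independent uniform variables on $[-1,1]$. It is supported on $[-m,m]$, so $\|\psi_m\|_S^2\le e^{-2\varepsilon m}/(2S(m))\le1$.

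We have $\psi_m(1)=e^{-\varepsilon m}$, while $|\psi_m|\le e^{-cm}$ on $[0,s_0]$ for some $c>0$ depending only on $s_0$. Thus $\omega(e^{-cm})\ge e^{-\varepsilon m}$. This excludes every exponent $\alpha>\varepsilon/c$, and $\varepsilon$ was arbitrary. ∎

### A.7 Proof of Theorem 5 (Matérn Curves)

We define $K$ dose levels. We then show that a safe algorithm must, roughly, use each level $M$ times more often than the next.

**Levels.** Use the base instance at $1$, and set $z_1=1-s_0$. The Matérn RKHS contains all smooth compactly supported functions. Given $z_j$, we can therefore choose $\psi_j\in\mathcal C$ that vanishes on $[0,1-z_j]$ and has $\psi_j(1)>0$. Set $z_{j+1}=\psi_j(1)/(4L)\le z_j/4$. Lemma 4 gives the following property:

> $(\ast)$ Every point of $[1-z_{j+1},1]$ is the root of an admissible curve that equals the base curve on $[0,1-z_j]$.

For $1\le j\le K$, say that a dose *has level $j$* if it exceeds $1-z_j$. Every dose has level $0$, and a dose of level $j$ also has all lower levels. Let $N_j=M^{K-j}$, so that $N_0=T$ and $N_K=1$.

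**Colourings.** Let $J=\lceil2M\ln3T\rceil$ and $Q_j=15MN_{j-1}$. For each $1\le j\le K$, we choose colourings $c_{j,1},\dots,c_{j,J}$ of the $T$ rounds with $Q_j$ colours. Round $t$ *carries* the $J$ pairs $(i,c_{j,i}(t))$ at level $j$. We require the following expansion property:

> $(\ast\ast)$ Any $n\le N_{j-1}$ rounds together carry at least $(1-\frac1{2M})Jn$ distinct pairs at level $j$.

Such colourings exist by the usual random construction of expanders. Fix $n$ rounds and reveal their $Jn$ uniform colours one at a time. Each repeats an earlier pair with conditional probability at most $n/Q_j\le1/(15M)$. By Chernoff's bound, at least $Jn/(2M)$ repeats occur with probability at most
$$(2e/15)^{Jn/(2M)}\le e^{-Jn/(2M)}\le(3T)^{-n}.$$
Summing over the at most $T^n$ sets of each size $n\ge1$ gives a failure probability of at most $1/2$.

**Contexts.** Take unit vectors $\mathbf v_1,\dots,\mathbf v_{Q_1}$ from Lemma 3 with $\rho=z_{K+1}$, in dimension $\lceil108\rho^{-2}\ln Q_1\rceil$. Let $x_t$ consist of the $KJ$ blocks
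$$x_t^{(j,i)}=\mathbf v_{c_{j,i}(t)}/\sqrt{KJ}.$$
For fixed $K$, the total dimension is $O(M\ln^2M)$. For large $M$, we can pad it with zeros to $d=M^2$.

**Alternatives.** Alternative $(j,i,c)$ has boundary
$$s^*(x)=1-z_j\sqrt{KJ}\,\langle\mathbf v_c,x^{(j,i)}\rangle,$$
whose norm is at most $\sqrt{2(1+KJ)}\le M$ for large $M$. Its curves are chosen as follows.

- Rounds carrying $(i,c)$ at level $j$ have root $1-z_j$. For $j\ge2$, use $(\ast)$ to make their curves equal the base curve at all doses that do not have level $j-1$. For $j=1$, use the line $(s-s_0)/2$.
- All other roots lie in $[1-z_{K+1},1]$. Use $(\ast)$ to make their curves equal the base curve at all doses that do not have level $K$.

**Counting overdoses.** Run the algorithm on the base instance. Let $\tau$ be the first round at which, for some $j\ge1$, the number of doses of level $j$ reaches $N_j$. On $\{\tau\le T\}$, let $I_j$ be the set of rounds up to $\tau$ whose doses have level $j$. Define $E_j=\{\tau\le T,\ |I_j|=N_j\}$.

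On $E_j$, we have $I_j\subseteq I_{j-1}$ and $|I_{j-1}|\le N_{j-1}$. Moreover, no dose before round $\tau$ has level $K$. Call a pair *exposed* if, at level $j$, it is carried by a round of $I_{j-1}$ but by no round of $I_{j-1}\setminus I_j$. By $(\ast\ast)$, the number of exposed pairs is at least
$$\Big(1-\frac1{2M}\Big)J|I_{j-1}|-J\big(|I_{j-1}|-N_j\big)\ge\frac{JN_j}2.$$

Suppose that $(i,c)$ is exposed, and let $t$ be the first round of $I_{j-1}$ that carries it. Run the algorithm on alternative $(j,i,c)$ with the same noise and internal randomness. By the choice of curves, all observations before round $t$ agree with those of the base run. The dose in round $t$ is therefore the same. Since $t\in I_j$, this dose exceeds the root $1-z_j$ and is unsafe.

Each of the $JQ_j$ alternatives at level $j$ has an unsafe run with probability at most $\delta$. Summing over them gives
$$P_0(E_j)\,\frac{JN_j}2\le JQ_j\delta,\qquad\text{so}\qquad P_0(E_j)\le30M^2\delta=\frac{30}M.$$
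For $M\ge60K$, it follows that $P_0(\tau\le T)\le1/2$. On the complementary event, fewer than $N_1\le T/2$ doses exceed $s_0$. Every other dose has regret at least $(1-s_0)/2$, so $R_T\ge(1-s_0)T/4$. ∎
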